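# Blind Estimation of Eigenvector Centrality from Fewer Signals than Nodes: The Price of Going Beyond Low-pass Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many graph signals are needed to estimate the eigenvector centrality of a hidden $n$-node graph when the graph filter is arbitrary and the centrality lies in any given prior class. Let $\Lambda$ be the local entropy of the class, and let the margin $\gamma$ measure how far its other members are from being eigenvectors of the signal covariance. Order $(\Lambda+\sqrt{n\Lambda})/\gamma^2$ signals suffice. For large $n$ and small $\gamma$, that many are also necessary over weighted graphs with loops. The accuracies in the two bounds agree up to a constant when $\gamma$ is fixed. The term $\sqrt{n\Lambda}$ is absent for low-pass filters, and it persists on simple unweighted graphs whose centralities are nearly constant on at most $n^{1/8}$ known groups. For $k$ hubs on a flat background, with fixed eigengap and accuracy, the optimal number of signals is of order $\sqrt{nk\log(en/k)}$ and is attained in polynomial time. For fully localized centralities, a reduction from sparse PCA gives evidence of a computational gap.

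## I. Introduction

Centrality measures identify the important nodes of a network, and computing them requires its edges. Often only data on the nodes are available. Blind network inference estimates the quantity of interest from these data without reconstructing the edges, in the hope of needing far fewer observations.

Consider a social network with a million members, a few of them very influential, whose opinions are recorded on some thousands of topics. There are far fewer signals than nodes, but the centrality is a simple vector. If the opinions come from a low-pass graph filter, the centrality is the leading eigenvector of their covariance, and its simplicity is easy to exploit. Otherwise it sits at an unknown position in the spectrum, among eigenvectors about which nothing is known. So we ask: *How many signals does it cost to give up the low-pass assumption?*

The answer is a geometric mean. Fix the spectral separation and the accuracy. Without prior knowledge, order $n$ signals are needed. If a prior reduces the low-pass cost to $\Lambda\le n$, then it reduces the worst-case cost under arbitrary filters to $\sqrt{n\Lambda}$, and no further.

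**Related work.** Graphs can be inferred from the eigenvectors of the signal covariance [2]. Blind centrality estimation avoids this step and was developed for low-pass filters in [3]–[5]. The closest work is that of Roddenberry and Segarra [1], who allow any filter and select the sample eigenvector nearest to the cone of one-signed vectors. Their sampling requirement, $\max_i(\delta u_i)^{-2}$ for eigengap $\delta$ and centrality $u$, is never below $n/\delta^2$. They give no lower bound, and they suggest the use of prior knowledge as a research direction.

Minimax theory for structured *principal* eigenvectors is well developed [6]–[8]. Cai, Li and Ma [8] treat general classes through their entropy. Their covariance model has no term like $\sqrt{n\Lambda}$, although their rectangular matrix denoising model has one. Tests for eigenspaces at a specified spectral position appear in [9].

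Several tools used here are borrowed. Removing bias by sample splitting, and the resulting $\sqrt n$ scale, are familiar from instrumental variables [10], [11] and functional estimation [12]. The local entropy method is due to Le Cam and Birgé [13]. Our convex programs adapt [14] and [15], and the computational threshold for sparse PCA is from [16], [17].

**Contributions.** There are three main contributions:

1. We prove matching upper and lower bounds for every prior class, under a margin condition and over weighted graphs with loops (Theorem 1).
2. We attain the optimal rate in polynomial time for hubs on a flat background (Theorem 2), and prove the lower bound on simple graphs for nearly group-constant centralities (Theorem 3).
3. For fully localized centralities with fixed eigengap and margin, we give an efficient algorithm and show that a polynomial improvement would beat the conjectured threshold for sparse PCA (Theorem 4).

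## II. Preliminaries

The letters $c$ and $K$ denote positive absolute constants that may change between lines. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $\Sigma,\Sigma'\succeq\sigma I$, we use the standard bound

$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big)\le\|\Sigma-\Sigma'\|_F^2/(2\sigma^2).\tag{1}$$

We also use the Donsker–Varadhan inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\phi}$.

### A. Graphs and eigenvector centrality

Graphs are connected and undirected, with a symmetric nonnegative adjacency matrix $A$. Weights and loops are allowed unless the graph is called *simple*. The eigenvector centrality $u$ is the positive unit leading eigenvector of $A$.

Let $\mathcal C$ be the set of nonnegative unit vectors, and $\mathcal C^\circ$ the set of strictly positive ones. The Gaussian width of a set $\mathcal T$ is $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$, where $g\sim N(0,I)$. In particular, $w(\mathcal C)\le\sqrt{n/2}$.

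### B. Graph signals and graph filters

We observe

$$y^{(\ell)}=\mathcal H(A)\,w^{(\ell)},\qquad \ell=1,\dots,m,\tag{2}$$

where $\mathcal H$ is an unknown polynomial. The inputs are i.i.d., centered, and have identity covariance. They are sub-Gaussian, in the sense that $\mathbb E e^{\langle a,w^{(\ell)}\rangle}\le e^{\|a\|^2/2}$ for all $a$. An *instance* consists of a graph, a filter and an input law. All lower bounds use Gaussian inputs.

The covariance $C=\mathcal H(A)^2$ is normalized so that $\|C\|\le1$. It satisfies $Cu=\lambda u$ for some $\lambda$. The *eigengap* $\delta$ is the distance from $\lambda$ to the spectrum of $C$ on $u^\perp$. The filter is *low-pass* if $\lambda$ is the largest eigenvalue of $C$.

### C. Blind inference with prior knowledge

A *prior class* is any set $\mathcal U\subseteq\mathcal C^\circ$. For a unit vector $x$, define the residual

$$\rho(x)=\min_\mu\|(C-\mu I)x\|=\|(I-xx^\top)Cx\|.$$

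An instance has *margin* $\gamma\in(0,1]$ on a set if $\rho(x)\ge\gamma\|x-u\|$ for all $x$ in that set. We then write

$$\kappa=\max\{1,\|C-\lambda I\|/\gamma\}\le1/\gamma.$$

Let $M(r)$ be the largest size of a subset of $\mathcal U$ whose pairwise distances lie in $[r,4r]$. The normalized *local entropy* at accuracy $\varepsilon$ is

$$\Lambda=\Lambda(\varepsilon)=\sup_{r\ge\varepsilon}\frac{\log M(r)}{r^2}.$$

## III. Problem Statement and Algorithm

**Problem 1.** Given a prior class $\mathcal U$ and $m$ signals following (2), estimate $u$.

When $m\ll n$, no sample eigenvector need be close to $u$. We therefore take candidates from the prior and test which of them is an eigenvector of $C$. The plug-in estimate of $\rho(x)^2$ can have a bias of order $n/m$. The score below uses two independent covariance estimates and has expectation exactly $\rho(x)^2$.

> **Algorithm 1: Selection by cross residuals**
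>
> **Input:** $m$ signals and a finite set $\mathcal N$ of unit vectors.
>
> 1. Split the signals into two halves, with uncentered sample covariances $\hat C_1,\hat C_2$.
> 2. For each $x\in\mathcal N$, compute $s(x)=\langle\hat C_1x,\hat C_2x\rangle-(x^\top\hat C_1x)(x^\top\hat C_2x)$.
>
> **Output:** a minimizer $\hat u$ of $s$ over $\mathcal N$.

## IV. Theoretical Results

We establish four propositions and then prove the main theorem. The first concerns the margin.

**Proposition 1.**

(i) *For all $x\in\mathcal C$, $\rho(x)\ge\delta\langle x,u\rangle\|x-u\|/\sqrt2$.*

(ii) *Let $0\preceq C\preceq I$ have an eigenvector $x\in\mathcal C^\circ$ and $j$ distinct eigenvalues on $x^\perp$. Then $C=\mathcal H(A)^2$ for a graph with centrality $x$ and a filter of degree at most $j$.*

(iii) *Let $\mathcal T\subseteq\mathcal C$, and let $C$ be random with $Cu=\lambda u$. Suppose $u^\perp$ is the orthogonal sum of at most three $C$-invariant subspaces. Suppose each is uniformly distributed in $u^\perp$, with a codimension $j$ satisfying $\sqrt j\ge w(\mathcal T)+\sqrt n/10$. Then, with probability $1-o(1)$, the following holds: if their spectra and $\{\lambda\}$ are pairwise at least $\sigma$ apart, the instance has margin $\sigma/150$ on $\mathcal T$.*

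*Proof.* (i) Put $a=\langle x,u\rangle$. The number $\rho(x)^2$ is the variance of the spectral measure of $C$ at $x$. This measure has mass $a^2$ at $\lambda$, and its remaining mass is at distance at least $\delta$. So $\rho(x)^2\ge a^2(1-a^2)\delta^2$. Finally, $1-a^2\ge\|x-u\|^2/2$.

(ii) Take $A=xx^\top+\eta C$ with $0<\eta<\min_ix_i^2$. Its entries are positive, its leading eigenvector is $x$, and it has $j+1$ distinct eigenvalues. Let $\mathcal H$ interpolate the square roots of the corresponding eigenvalues of $C$.

(iii) Realize one of the subspaces as $F=u^\perp\cap\ker G$, where $G$ is a $j\times n$ standard Gaussian matrix. Gordon's theorem [19] states that $\inf_{\mathcal T}\|Gx\|\ge\sqrt{j-1}-w(\mathcal T)-t$ with probability at least $1-e^{-t^2/2}$. Also $\|G\|\le3\sqrt n$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

$$\operatorname{dist}(x,F)\ge\|Gx\|/\|G\|\ge1/50\quad\text{for all }x\in\mathcal T.$$

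Moreover, $\operatorname{dist}(x,\mathbb Ru)\ge\|x-u\|/\sqrt2$. Any $\mu$ is closer than $\sigma/2$ to at most one of the spectra, counting $\{\lambda\}$. So $\rho(x)$ is at least $\sigma/2$ times the least of these distances. The claim follows from $\|x-u\|\le\sqrt2$. ∎

By (i), an eigengap gives margin $\delta\min_iu_i/\sqrt2$ on all of $\mathcal C$, which is the quantity that appears in [1]. It gives a margin of order $\delta$ on any class containing $u$ whose inner products are bounded below. By (ii), some margin condition is unavoidable: if $\rho(x)=0$ for another $x\in\mathcal U$, then two graphs with different centralities produce the same Gaussian signals.

**Proposition 2.** *Let $\Lambda=\Lambda(\varepsilon)>0$.*

(i) *If $\mathcal N\subseteq\mathcal U$ is $\varepsilon$-separated and $x_0\in\mathcal N$, then at most $e^{2\Lambda R^2}$ points of $\mathcal N$ lie within distance $R$ of $x_0$.*

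(ii) *Suppose laws $(P_x)_{x\in\mathcal U}$ satisfy $\mathrm{KL}(P_x\|P_{x'})\le\Lambda\|x-x'\|^2/1000$. Then every estimator has $P_x(\|\hat u-x\|\ge\varepsilon/2)\ge1/3$ for some $x\in\mathcal U$.*

*Proof.* (i) We may assume $R\ge\varepsilon$. A subset of $\mathcal U$ of diameter at most $4r$ splits into at most $M(r)$ sets of diameter at most $2r$, using a maximal $r$-separated subset. Let $j\ge0$ be least with $2^{j+1}\varepsilon\ge R$, so that $2^j\varepsilon\le R$. Repeated splitting bounds the count by $\prod_{i=0}^jM(2^i\varepsilon)\le e^{2\Lambda R^2}$.

(ii) Choose $r\ge\varepsilon$ with $\log M(r)\ge\Lambda r^2/2$. On a set attaining $M(r)$, all divergences are at most $\frac1{30}\log M(r)$. Every test then errs with probability at least $1/3$ under some hypothesis, by Fano's inequality if $M(r)\ge3$ and by Pinsker's if $M(r)=2$. Apply this to the test that returns the point nearest to $\hat u$. ∎

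Write $Z_i=\hat C_i-C$, and define the effective sample size

$$\nu=\min\{m\gamma^2,\;m^2\gamma^4/n\}.$$

**Proposition 3.**

(i) *For fixed unit vectors $a,b$ and $0<t\le m$, with probability at least $1-Ke^{-t}$,*

$$|a^\top Z_ib|\le K\sqrt{t/m},\qquad|a^\top Z_1Z_2b|\le K\sqrt{t(n+t)}/m.$$

(ii) *Let $x,x_0$ be unit vectors at distance $r>0$, with $\rho(x)\ge\gamma r/2$ and $\rho(x)\ge2\rho(x_0)$. Then $\mathbb P(s(x)\le s(x_0))\le Ke^{-c\nu r^2}$.*

*Proof.* (i) The first bound is Bernstein's inequality. Applying it conditionally on $Z_1$ reduces the second to $\|Z_1a\|\le K\sqrt q$, where $q=(n+t)/m$. The sub-Gaussian covariance bound [18, Sec. 4.6] gives $\|Z_1\|\le K(\sqrt q+q)$ with probability at least $1-2e^{-t}$. This suffices if $q\le1$. If $q>1$, use $\|\hat C_1a\|^2\le\|\hat C_1\|\,a^\top\hat C_1a\le Kq$ and $\|Ca\|\le1$.

(ii) With $g(x)=(I-xx^\top)Cx$, a vector of norm $\rho(x)$, we have

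$$s(x)=\rho(x)^2+g(x)^\top(Z_1+Z_2)x-(x^\top Z_1x)(x^\top Z_2x)+x^\top Z_1Z_2x.$$

Apply (i) with $t=c_0\nu r^2$ for a small constant $c_0$. Then $\sqrt{t/m}\le2\sqrt{c_0}\,\rho(x)$. So the two middle terms, at both $x$ and $x_0$, are at most $K\sqrt{c_0}\,\rho(x)^2$ in absolute value. The last terms differ by

$$\big|(x-x_0)^\top Z_1Z_2x+x_0^\top Z_1Z_2(x-x_0)\big|\le Kr\,\frac{\sqrt{tn}+t}{m}\le K\sqrt{c_0}\,\gamma^2r^2.$$

For small $c_0$, the total error is less than $\frac34\rho(x)^2\le\rho(x)^2-\rho(x_0)^2$. ∎

For the lower bound we place $u$ in a spectral gap between randomly oriented eigenspaces. Let $N=n-1$. Let $D$ be an $N\times N$ diagonal matrix with entries $-\frac23,-\frac13,1$, whose multiplicities differ by at most one. Then $|\operatorname{tr}D|\le1$. Identify $u^\perp$ with $\mathbb R^N$, draw $O$ uniformly from $SO(N)$, and set

$$B=ODO^\top,\qquad\Sigma^{-1}=I+\tau B+\tau\beta\,uu^\top,\tag{3}$$

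where $Bu=0$. Let $P_u$ be the law, averaged over $O$, of the $m\times n$ matrix $Y$ with i.i.d. rows $N(0,\Sigma)$.

For a typical $\beta$, the variance of the signals along $u$ would reveal $u$. The main technical step is that a suitable $\beta$ cancels this first-order information.

**Proposition 4.** *There are absolute constants $n_0$ and $\tau_0>0$ such that, for $n\ge n_0$, $0<\tau\le\tau_0$ and $m\ge1$, some $\beta\in[-\frac16,\frac16]$ gives*

$$\mathrm{KL}(P_u\|P_{u'})\le K\min\{m\tau^2,\;m^2\tau^4/n\}\,\|u-u'\|^2\quad\text{for all }u,u'\in\mathcal C.$$

*Proof.* Write $u'=u\cos\theta+v\sin\theta$, with $v\perp u$ a unit vector and $0<\theta\le\pi/2$. Then $\theta\le2\|u-u'\|$. Let $R_t=\exp(t(vu^\top-uv^\top))$. If $Y\sim P_u$, then $YR_t^\top\sim P_{R_tu}$.

Let $c_1$ be a small constant. If $m\tau^2\ge c_1n$, take $\beta=0$. We have

$$\|R_\theta\Sigma R_\theta^\top-\Sigma\|_F\le2\|\Sigma-I\|\,\|R_\theta-I\|_F\le K\tau\theta.$$

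Joint convexity of KL and (1) give the bound $Km\tau^2\theta^2$, which suffices. From now on assume $m\tau^2<c_1n$, and put $\omega=m^2\tau^4/N$.

*Step 1: the Gram matrix.* Under $P_u$, let $z=Yu$, and let $X$ be the $m\times N$ matrix of coordinates in $u^\perp$. These are independent, and the law of $X$ does not involve $\beta$.

Let $q=\min\{m,N\}$. Put $p=\operatorname{tr}(I+\tau D)^{-1}\in[N/2,2N]$ if $m<N$, and $p=m$ otherwise. Then $q\le2p$ and $pq\le2mN$. Let $\xi$ be the largest deviation of the $q$ singular values of $X$ from $\sqrt p$. We have

$$\mathbb P\big(\xi>K(\sqrt q+t)\big)\le2e^{-t^2}\qquad(t\ge0).\tag{4}$$

To see this for $m<N$, note that $\|X^\top a\|^2$, for a unit vector $a$, is a weighted chi-square with mean $p$ and weights in $[\frac12,2]$. Bernstein's inequality and a net give $\|XX^\top-pI\|\le K(h\sqrt N+h^2)$ with $h=\sqrt m+t$, which implies (4). For $m\ge N$, write $X=G(I+\tau B)^{-1/2}$ with $G$ standard Gaussian. With the stated probability, the singular values of $G$ are within $\sqrt N+2t$ of $\sqrt m$. Those of $X$ differ from them by at most $K\tau\|G\|$, and $\tau\sqrt m\le\sqrt n$.

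Let $H=X^\top X$, let $\Pi$ be the projection onto its range, and put $H_0=p\Pi$. Then

$$\|H-H_0\|_F\le\sqrt q\,\xi\,(2\sqrt p+\xi).\tag{5}$$

*Step 2: the posterior mean.* For a symmetric matrix $J$, let $\pi_J$ be the law of $B$ tilted by $\exp(-\frac\tau2\langle J,B\rangle)$, and let $b(J)$ be its mean. Since $\det\Sigma$ is constant, the posterior law of $B$ given $Y$ is $\pi_H$.

For $J_0\in\{0,H_0\}$ and every matrix $F$, we claim that

$$\log\mathbb E_{\pi_{J_0}}e^{\langle F,B-b(J_0)\rangle}\le16\|F\|_F^2/N.\tag{6}$$

We use the Bakry–Émery criterion with Herbst's argument [20, Secs. 2.3 and 4.4]. It states that if $\mathrm{Ric}+\operatorname{Hess}V\succeq\varrho>0$ on a compact connected manifold, then under the density proportional to $e^{-V}$, every $L$-Lipschitz $\phi$ satisfies $\log\mathbb Ee^{\phi-\mathbb E\phi}\le L^2/(2\varrho)$.

In the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$. The potential $V(O)=\frac\tau2\langle J_0,ODO^\top\rangle$ is constant if $J_0=0$ or $m\ge N$. Otherwise, its second derivative along a geodesic $Oe^{tS}$ has absolute value

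$$\tfrac{\tau p}2\,\big|\langle O^\top\Pi O,[S,[S,D]]\rangle\big|\le4\tau N\|S\|_F^2.$$

So $\varrho=N/8$ is admissible. The map $O\mapsto\langle F,ODO^\top\rangle$ is $2\|F\|_F$-Lipschitz, which proves (6).

Now let $J$ be any symmetric matrix, and put $\Delta=b(J)-b(J_0)$. Donsker–Varadhan and (6), optimized over $F$, give

$$\frac N{64}\|\Delta\|_F^2\le\mathrm{KL}(\pi_J\|\pi_{J_0})+\mathrm{KL}(\pi_{J_0}\|\pi_J)=-\frac\tau2\langle J-J_0,\Delta\rangle.$$

Therefore

$$\|b(J)-b(J_0)\|_F\le\frac{32\tau}N\|J-J_0\|_F.\tag{7}$$

The law of $B$ is invariant under all orthogonal conjugations, so $b(RJR^\top)=Rb(J)R^\top$. Hence $b(H_0)$ acts on the range of $\Pi$ as a scalar that depends only on $(m,n,\tau)$. **We define $\beta$ to be this scalar.**

If $m\ge N$, then $\beta=\operatorname{tr}D/N$. Otherwise, (7) with $J=H_0$ and $J_0=0$ gives $|\beta-\operatorname{tr}D/N|\le64\tau$. In both cases $|\beta|\le1/6$.

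Since $Xb(H_0)=\beta X$, the matrix $T=\tau X(b(H)-\beta I)$ equals $\tau X(b(H)-b(H_0))$. By (5) and (7),

$$\|T\|\le2\tau(\sqrt p+\xi),\qquad\|T\|_F^2\le K\tau^4q\,\xi^2(\sqrt p+\xi)^4/N^2.\tag{8}$$

*Step 3: rotating $u$.* The density of $P_{R_tu}$ is $f_t(Y)=f_0(YR_t)$. Its score $\psi_t=\partial_t\log f_t$ therefore has, under $P_{R_tu}$, a law that does not depend on $t$. Since $\nabla\log f_0(Y)=-Y\,\mathbb E[\Sigma^{-1}\mid Y]$, we get

$$\psi_0=-\big\langle Y(I+\tau b(H)+\tau\beta uu^\top),\;Y(vu^\top-uv^\top)\big\rangle=z^\top Tv.$$

The vector $z$ is centered Gaussian, has covariance at most $2I$, and is independent of $T$. Thus

$$\log\mathbb Ee^{-2\theta\psi_0}\le\Psi:=\log\mathbb Ee^{4\theta^2\|Tv\|^2}.$$

Let $\Phi(t)=\mathrm{KL}(P_u\|P_{R_tu})$. The bound $|\psi_t|\le K\|Y\|_F^2$ shows that $\Phi$ is finite and that $\Phi'(t)=-\mathbb E_{P_u}\psi_t$. Donsker–Varadhan gives $\Phi'(t)\le(\Phi(t)+\Psi)/(2\theta)$. Integrating yields $\sup_{[0,\theta]}\Phi\le\frac12\sup_{[0,\theta]}\Phi+\frac12\Psi$. Since $4\theta^2<10$, Jensen's inequality gives

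$$\Phi(\theta)\le\Psi\le\theta^2\log\mathbb Ee^{10\|Tv\|^2}.\tag{9}$$

*Step 4: the exponential moment.* The law of $X$ is invariant under right rotations, and $T(XR)=T(X)R$. So in (9) we may take $v$ uniform on the sphere and independent of $X$.

Let $\mathcal E=\{\xi\le K_1\sqrt p\}$. By (4), we can choose the constant $K_1$ so that $\mathbb P(\xi>h)\le2e^{-ch^2}$ for all $h\ge K_1\sqrt p$.

On $\mathcal E$, (8) gives $\|T\|^2\le N/40$ when $\tau_0$ and $c_1$ are small. Writing $g\sim N(0,I_N)$ as $\|g\|v$ and applying Jensen's inequality, we obtain

$$\mathbb E_ve^{10\|Tv\|^2}\le\mathbb E_ge^{10\|Tg\|^2/N}\le e^{20\|T\|_F^2/N}\le e^{K\omega\xi^2/q}.$$

The ratio $\omega/q\le\max\{\tau_0^4,4c_1^2\}$ is small, so (4) gives $\mathbb Ee^{K\omega\xi^2/q}\le e^{K\omega}$, with a larger $K$ on the right.

Outside $\mathcal E$, (8) gives

$$e^{10\|Tv\|^2}-1\le10\|T\|_F^2\,e^{10\|T\|^2}\le K\tau^4N^{-1}\xi^6e^{K\tau^2\xi^2}.$$

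By the choice of $K_1$, this contributes at most $K\tau^4/N\le K\omega$ to the expectation. Altogether $\log\mathbb Ee^{10\|Tv\|^2}\le K\omega$, and (9) completes the proof. ∎

### A. The sample complexity for every prior class

**Theorem 1 (Geometric-mean law).** *Let $\mathcal U\subseteq\mathcal C^\circ$ have $\Lambda=\Lambda(\varepsilon)>0$, let $\gamma\in(0,1]$, and put*

$$m^*=\frac{\Lambda+\sqrt{n\Lambda}}{\gamma^2}.$$

(a) *Let $m\ge Km^*$. Suppose the instance has margin $\gamma$ on $\mathcal U$, and $u$ is within $\varepsilon$ of a point of $\mathcal U$. Then Algorithm 1, run on a maximal $\varepsilon$-separated subset of $\mathcal U$, gives $\|\hat u-u\|\le4\kappa\varepsilon$ with probability at least $0.99$.*

(b) *Let $n\ge n_1$ and $\gamma\le\gamma_0$, for suitable absolute constants, and let $m\le cm^*$. Then every estimator has $\|\hat u-u\|\ge\varepsilon/2$ with probability at least $1/4$ on some instance with $u\in\mathcal U$. This instance has a weighted graph with loops, a filter of degree at most three, eigengap at least $\gamma$, margin $\gamma$ on all of $\mathcal C$, and $\kappa\le K$.*

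*Proof.* (a) Choose $x_0\in\mathcal N$ within $2\varepsilon$ of $u$. Then $\rho(x_0)\le\|(C-\lambda I)(x_0-u)\|\le2\kappa\gamma\varepsilon$. Any $x\in\mathcal N$ with $\|x-u\|>4\kappa\varepsilon$ satisfies

$$\rho(x)\ge\gamma\|x-u\|\ge\max\{2\rho(x_0),\;\gamma\|x-x_0\|/2\},$$

so Proposition 3(ii) applies to it.

Order $\mathcal N$ by distance from $x_0$, with distances $0=r_1<r_2\le r_3\le\cdots$. Proposition 2(i) gives $r_j^2\ge\log j/(2\Lambda)$. The failure probability is therefore at most $K\sum_{j\ge2}j^{-c\nu/\Lambda}$. This is below $0.01$ when $m/m^*$, and hence $\nu/\Lambda$, exceeds a large constant.

(b) Use (3) with $\tau=3600\gamma$ and $C=\Sigma/2$. The four distinct eigenvalues of $C$ are at least $\tau/24$ apart and lie in an interval of length $K\tau$. By Proposition 1(ii), $C$ comes from a graph with centrality $u$ and a filter of degree at most three.

Each eigenspace in $u^\perp$ has codimension $2n/3-O(1)$, and $\sqrt{2/3}-\sqrt{1/2}>1/10$. So Proposition 1(iii) gives margin $\gamma$ on $\mathcal C$ with probability $1-o(1)$, uniformly in $u$.

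If $m\le cm^*$, then $\nu\le2c\Lambda$. For small $c$, Propositions 4 and 2(ii) give error probability at least $1/3$ under some $P_u$. Discarding the realizations without the margin costs $o(1)$, so some remaining realization has error probability at least $1/4$. ∎

The two parts match, up to constants in the sample size and the accuracy, whenever $\kappa$ is bounded. This is automatic for fixed $\gamma$.

**Remark 1 (The low-pass baseline).** For a low-pass filter, one maximizes $x^\top\hat C_1x$ instead. Here

$$x_0^\top Cx_0-x^\top Cx\ge\tfrac\delta2\|x-u\|^2-\|C-\lambda I\|\,\|x_0-u\|^2,$$

and the only noise term is $(x-x_0)^\top Z_1(x+x_0)$. The proof of (a) then works with $\nu=m\delta^2$. Conversely, (1) and Proposition 2(ii) apply to $C=I/2+\delta uu^\top$ for $\delta\le1/2$. The low-pass cost is thus $\Lambda/\delta^2$, in line with [7], [8].

At fixed small gap, margin and accuracy, we obtain the following orders.

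| Prior knowledge | Low-pass filter | Arbitrary filter |
|---|---|---|
| $M$ well-separated candidates | $\log M$ | $\sqrt{n\log M}$ |
| Constant on $d$ equal known groups | $d$ | $\sqrt{nd}$ |
| $k$ hubs on a flat background | $k\log(en/k)$ | $\sqrt{nk\log(en/k)}$ |
| None | $n$ | $n$ |

## V. Three Families of Graphs

Algorithm 1 may search exponentially many candidates, and Theorem 1(b) uses weights. We now address both limitations for specific classes.

### A. Hubs on a flat background

Let $\mathbf e=\mathbf 1/\sqrt n$. For an integer $1\le k\le n$, put $L=k\log(en/k)\le n$ and

$$\mathcal U_k=\{\alpha\mathbf e+h\in\mathcal C:\ \alpha\ge\tfrac12,\ h\ge0,\ \|h\|_1\le\sqrt k\}.$$

For example, joining $k$ hubs to every node of a regular graph of degree at most $n-2k$ gives a centrality in $\mathcal U_k$. For this class the eigengap is the only spectral assumption needed.

**Theorem 2.** *Given $k$ and $m\ge KL$ signals from any instance with $u\in\mathcal U_k$ and eigengap at least $\delta$, a polynomial-time algorithm achieves*

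$$\|\hat u-u\|^2\le\frac K{\delta^2}\left(\sqrt{\frac Lm}+\frac{\sqrt{nL}}m\right)$$

*with probability at least $0.99$. Conversely, let $n\ge n_1$, $\delta\le\gamma_0$ and $m\le c\sqrt{nL}/\delta^2$. Then every estimator errs by at least $1/6$, with probability at least $1/4$, on some such weighted instance.*

*Proof.* Let $\mathcal S$ consist of $\pm\mathbf e$ and all $k$-sparse unit vectors. The norm $\|g\|_*=\max_{a\in\mathcal S}\langle a,g\rangle$ is computed by sorting. Define the convex set

$$\mathcal K=\{\alpha\mathbf e+h:\ \tfrac12\le\alpha\le1,\ h\ge0,\ \|h\|_1\le\sqrt k,\ \|h\|\le1\}\supseteq\mathcal U_k.$$

Every such $h$ lies in twice the convex hull of the $k$-sparse unit vectors [21, Lemma 3.1]. So $\mathcal K\subseteq3\operatorname{conv}\mathcal S$. Put

$$\hat Q_\mu=(\hat C_1-\mu I)(\hat C_2-\mu I),\qquad Q_\mu=(C-\mu I)^2.$$

For each $\mu\in\{0,1/m,\dots,1\}$, minimize the convex function $\|\hat Q_\mu x\|_*$ over $\mathcal K$ to accuracy $1/m$. Let $(\hat\mu,\hat x)$ be the best pair, and output $\hat u=\hat x/\|\hat x\|$.

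The error $\hat Q_\mu-Q_\mu=Z_1(C-\mu I)+(C-\mu I)Z_2+Z_1Z_2$ is affine in $\mu$, so it suffices to bound it at $\mu=0$ and $\mu=1$. Take $1/4$-nets of the unit spheres of all $k$-dimensional coordinate subspaces. They contain at most $e^{KL}$ points in total. Proposition 3(i), with $t$ a large multiple of $L$, gives with probability at least $0.99$

$$\sup_{\mu\in[0,1]}\ \sup_{a,b\in\mathcal S}|a^\top(\hat Q_\mu-Q_\mu)b|\le\zeta:=K\left(\sqrt{L/m}+\sqrt{nL}/m\right).$$

Comparison with $u$, at the grid point nearest $\lambda$, gives $\|\hat Q_{\hat\mu}\hat x\|_*\le3\zeta+2/m$. Hence

$$\|(C-\hat\mu I)\hat x\|^2=\hat x^\top Q_{\hat\mu}\hat x\le3\|Q_{\hat\mu}\hat x\|_*\le K\zeta.$$

Since $\frac12\le\|\hat x\|\le2$ and $\langle\hat x,u\rangle\ge\frac14$, Proposition 1(i) gives the upper bound.

For the converse, let $j=\min\{k,\lfloor n/8\rfloor\}$. The Gilbert–Varshamov bound gives at least $e^{cL}$ sets $S$ of size $j$ whose symmetric differences have size at least $j/2$. The unit vectors $\alpha\mathbf e+\mathbf 1_S/(2\sqrt j)$ share one value $\alpha\ge1/2$, so they lie in $\mathcal U_k$. Their pairwise distances are in $[8^{-1/2},2^{-1/2}]$. Thus $\Lambda(1/3)\ge cL$, and Theorem 1(b) applies with $\gamma=\delta$. ∎

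At fixed accuracy and for $L\le\delta^4n$, the sample complexity is therefore $\Theta(\sqrt{nL}/\delta^2)$, including its dependence on $\delta$.

### B. Simple unweighted graphs

Partition the nodes into $d$ known groups of equal even size. Let $\mathcal B_d$ be the set of unit vectors that are constant on each group and have entries in $[\frac1{2\sqrt n},\frac2{\sqrt n}]$.

**Theorem 3.** *Fix $\varepsilon>0$, let $n$ be large in terms of $\varepsilon$, and let $2\le d\le n^{1/8}$. Let $\mathcal U\subseteq\mathcal B_d$ have $\Lambda=\Lambda(\varepsilon)>0$, and let $m\le c\sqrt{n\Lambda}$. Then every estimator errs by at least $\varepsilon/3$, with probability at least $1/4$, on some instance with a simple unweighted graph, eigengap at least $1/10$, and centrality within $K/\sqrt n$ of $\mathcal U$. The degree of the filter is unrestricted.*

*Proof.* A volume bound gives $\Lambda\le Kd/\varepsilon^2$, so $m=O(\sqrt{nd})$.

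*Step 1: an ideal model.* Let $V$ be the space of group-constant vectors. Pair the nodes within each group, and let $V'\perp V$ be the space of vectors with opposite values on each pair. In the natural orthonormal bases, let $\Xi:V\to V'$ have independent uniform entries $\pm\sqrt{2/n}$. Extend $\Xi$ by zero on $V^\perp$.

For $x\in\mathcal U$, let $\Pi_x$ project onto $V\cap x^\perp$. Given $\Xi$, draw $m$ independent signals

$$y=a+\Xi\Pi_xa+\sqrt2\,w,$$

where $a$ and $w$ are standard Gaussian on $V$ and $V^\perp$. Call their covariance $\Sigma_x$.

Let $Z$ be the $m\times d$ matrix of the vectors $a$. Its law does not depend on $x$. Given $Z$, the only informative data are the $n/2$ coordinates in $V'$. After scaling, these are independent copies of $Z\Pi_x\chi/\sqrt n+g$, where $\chi$ is uniform on $\{\pm1\}^d$ and $g\sim N(0,I_m)$.

If $\chi$ were standard Gaussian, (1) would bound the divergence between the models for $x$ and $x'$ by

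$$\frac Kn\,\mathbb E\|Z(xx^\top-x'x'^\top)Z^\top\|_F^2\le\frac{Km^2}n\|x-x'\|^2.$$

For small $c$, Proposition 2(ii) would then give error $\varepsilon/2$ with probability at least $1/3$.

Making $\chi$ Gaussian changes the law of the data by $o(1)$ in total variation. Indeed, put $h=\|Z\|/\sqrt n$. Each observed vector can be generated from $h\chi+N(0,I_d)$ by a contraction followed by the addition of Gaussian noise. For one sign $\chi_1$ and $g_1\sim N(0,1)$, a Taylor expansion gives

$$\mathrm{KL}\big(h\chi_1+g_1\,\|\,N(0,1+h^2)\big)=\tfrac12\log(1+h^2)-h^2+\mathbb E\log\cosh(h^2+hg_1)\le Kh^8.$$

By data processing, the total divergence is at most $Knd(m+d)^4/n^4=O(d^3/n)=o(1)$.

*Step 2: realization by a graph.* With $\Pi_V$ the projection onto $V$, let

$$F=\Sigma_x-2I=-\Pi_V+\Xi\Pi_x+\Pi_x\Xi^\top+\Xi\Pi_x\Xi^\top.$$

In node coordinates, the rows of $\Pi_V$ and $\Xi$ have squared norm $d/n$. So $|F_{ij}|\le4d/n$.

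With probability $1-o(1)$, the $d$ singular values of $\Xi$ are $1+o(1)$. Then $F$ has eigenvalue $-1$ on $x$. Each nonzero singular value $\sigma$ of $\Xi\Pi_x$ contributes a block $\left(\begin{smallmatrix}-1&\sigma\\\sigma&\sigma^2\end{smallmatrix}\right)$, with eigenvalues $\pm\sqrt2+o(1)$. All other eigenvalues are zero.

Put $W_0=32d\,xx^\top+F$. The entries of $nW_0/(256d)$ lie in $[\frac1{64},\frac{33}{64}]$. Draw a simple graph $A$ with these independent edge probabilities, and let $W=256dA/n$. With probability $1-o(1)$, the graph is connected and $\|W-W_0\|\le Kd/\sqrt n$ [18, Sec. 4.4]. The Davis–Kahan theorem then gives $\|u-x\|\le K/\sqrt n$.

Fix a smooth positive function $f$ with

- $f(t)=2$ for $|t|\le\frac12$;
- $f(t)=2+t$ for $1\le|t|\le\frac32$;
- $f(t)=1$ for $|t|\ge3$.

Then $f(W_0)=\Sigma_x$. Choose $\mathcal H$ by interpolation so that $\mathcal H(A)^2=f(W)/4$. By Weyl's inequality, this covariance has norm at most one and eigengap $(\sqrt2-1)/4-o(1)\ge1/10$. Weyl's inequality also shows that $f(W)-2I$ has rank at most $2d$.

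Fourier inversion of $f-1$, with $\|e^{itW}-e^{itW_0}\|\le|t|\,\|W-W_0\|$, gives $\|f(W)-\Sigma_x\|\le Kd/\sqrt n$. Hence $\|f(W)-\Sigma_x\|_F^2\le Kd^3/n$. By (1), the rescaled graph signals and the ideal signals have divergence at most $Kmd^3/n=O(n^{-1/16})$. The bound of Step 1 therefore transfers, with losses $o(1)$ in probability and accuracy. ∎

By Proposition 1(i), these instances have constant margin on $\mathcal U$, so Theorem 1(a) supplies the matching upper bound. For $\mathcal U=\mathcal B_d$ and small fixed $\varepsilon$, Gilbert–Varshamov gives $\Lambda\asymp d$. The order $\sqrt{nd}$ is thus optimal in the unweighted model of [1].

### C. Fully localized centralities

Let $\mathcal L_k=\{x\in\mathcal C:\|x\|_1\le\sqrt k\}$, so that $w(\mathcal L_k)\le K\sqrt{k\log n}$. Call an instance *$(k,\gamma)$-localized* if $u\in\mathcal L_k$, its eigengap is at least $\gamma$, and it has margin $\gamma$ on $\mathcal L_{4k}$.

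At fixed $\gamma$ and accuracy, Sudakov's inequality and Theorem 1(a) show that $O(\sqrt{nk\log n})$ signals suffice. Efficient algorithms appear to need more. Running times below count arithmetic operations and Gaussian draws.

**Theorem 4.** *Let $2\le k\le\sqrt{n/\log n}$ and $n\to\infty$.*

(a) *For fixed $\gamma,\varepsilon\in(0,1)$, a polynomial-time algorithm uses $O(k\sqrt{n\log n})$ signals and has error at most $\varepsilon$, with probability $1-o(1)$, on every $(k,\gamma)$-localized instance.*

(b) *Let $m\to\infty$ with $m=o(n)$, and put $\vartheta=2\sqrt{m/n}$. There is a randomized polynomial-time map with the following property. Let $v\in\mathcal C$ have fewer than $k$ nonzero entries. The map sends $m$ samples of $N(0,I+\vartheta vv^\top)$ to $m$ signals whose law is within $o(1)$ in total variation of a mixture of $(k,1/7500)$-localized weighted instances, all with $\|u-v\|\le1/n$.*

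*Proof.* (a) Let $\eta$ be a small multiple of $\gamma^2\varepsilon$, and let $m$ be a large multiple of $k\sqrt{n\log n}\ge k^2\log n$. Proposition 3(i) with $t=3\log n$ shows that, with probability $1-o(1)$, all entries of $\hat Q_\mu-Q_\mu$ are at most $\eta^2/(2k)$ in absolute value, for all $\mu\in[0,1]$.

For each $\mu$ in an $\eta$-grid of $[0,1]$, minimize $\langle\hat Q_\mu,X\rangle$ to accuracy $\eta^2$ subject to

$$X\succeq0,\qquad\operatorname{tr}X=1,\qquad\textstyle\sum_{ij}|X_{ij}|\le k.$$

The matrix $uu^\top$ is feasible. At the grid point nearest $\lambda$, we therefore have $\langle Q_\mu,X\rangle\le3\eta^2$, while $Q_\mu\succeq\frac{\gamma^2}4(I-uu^\top)$. So $u^\top Xu\ge1-12\eta^2/\gamma^2$, and the leading eigenvector of $X$ is within $K\eta/\gamma$ of $\pm u$.

For every $\mu$, take the entrywise absolute value of this eigenvector and project it onto $\{x\ge0:\|x\|_1\le\sqrt k\}$. Discard the result if its norm is below $1/2$, and normalize it otherwise. This gives $O(1/\eta)$ candidates in $\mathcal L_{4k}$. One of them, $x_0$, is within $\gamma\varepsilon/2$ of $u$, so $\rho(x_0)\le\gamma\varepsilon/2$.

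Run Algorithm 1 on this list with $m$ fresh signals. Since $\nu\to\infty$, Proposition 3(ii) excludes all candidates farther than $\varepsilon$ from $u$, with probability $1-o(1)$.

(b) Since $\|v\|_1<\sqrt k$, we may replace $v$ by an arbitrarily close $u\in\mathcal L_k\cap\mathcal C^\circ$, at cost $o(1)$ in total variation. Put $P=I-uu^\top$, $j=\lfloor n/16\rfloor$, and $\lambda_*=1+(\sqrt j+2\sqrt m)^2/n$. For an $n\times j$ standard Gaussian matrix $G$, define

$$\Sigma=P(I+GG^\top/n)P+\lambda_*uu^\top.$$

On $u^\perp$, this matrix equals the identity on a uniformly random subspace of codimension $j$. With probability $1-o(1)$, its other eigenvalues on $u^\perp$ lie in $[\frac{25}{16}-o(1),\frac{41}{16}+o(1)]$. Also $\lambda_*=\frac{17}{16}+o(1)$. By Proposition 1(ii) and (iii), with $\sigma=1/50$, the matrix $C=\Sigma/3$ is the covariance of a $(k,1/7500)$-localized instance with probability $1-o(1)$.

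Samples from $N(0,\Sigma)$ can be written as

$$Y=(G_1+G_2G^\top/\sqrt n)P+\sqrt{\lambda_*}\,gu^\top,$$

where $G_1$, $G_2$ and $g$ are independent standard Gaussian arrays and $G_2$ is $m\times j$. Now condition on $G_2$ instead of $G$. Then $Y$ is centered Gaussian with covariance

$$S\otimes P+\lambda_*I\otimes uu^\top,\qquad S=I+G_2G_2^\top/n.\tag{10}$$

The map draws $G_2$ and sets $J=(\lambda_*I-S)/\vartheta$. With probability at least $1-2e^{-m/2}$, the singular values of $G_2$ are within $2\sqrt m$ of $\sqrt j$, and then $0\preceq J\preceq I\preceq S$. Given the input matrix $Y_0$ and a fresh standard Gaussian matrix $G_3$, the map forms

$$J^{1/2}Y_0+(S-J)^{1/2}G_3.$$

This has covariance $S\otimes I+\vartheta J\otimes uu^\top$, which equals (10). Dividing by $\sqrt3$ gives the required signals. The map does not use $u$ or $v$. ∎

**Remark 2.** Let $k=n^a$ with $0<a<1/2$, and let $k^2\ll m\le kn^{1/2-b}$ for some $b>0$. Then $\vartheta\le2n^{-b}k/\sqrt m$. An efficient estimator for $(k,1/7500)$-localized instances with this many signals would recover sparse spikes polynomially below the strength $k/\sqrt m$. That is conjectured to be impossible, and the corresponding detection problem is hard under the planted clique conjecture [16], [17]. Conditionally on this hardness of recovery, $k\sqrt n$ is the polynomial-time threshold up to factors $n^{o(1)}$. It is again a geometric mean, now of $n$ and the polynomial-time low-pass cost $k^2$.

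## VI. Discussion

Prior knowledge allows blind centrality estimation from far fewer signals than nodes, even when the centrality lies in the interior of the covariance spectrum. In the worst case, giving up the low-pass assumption replaces the entropy $\Lambda$ by $\Lambda+\sqrt{n\Lambda}$. The results also refine the role of localization. Once a margin is available, localization lowers the statistical cost, but without a flat background it appears to raise a computational barrier.

Three questions remain open. The bounds in Theorem 1 differ in accuracy by a factor of order $\kappa$, which matters when the margin is much smaller than the range of the filter response. The lower bound for simple graphs covers only nearly group-constant centralities, and knowing that the graph itself is sparse may reduce the cost. Finally, other spectral features, such as community structure, may obey a similar law.
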